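# Computing Probabilistic Explanations for ML Models: Faster Algorithms and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic explanation fixes a few features so that a model returns a given class on most completions. Ordyniak, Rychlicki, and Szeider studied smallest such explanations for decision trees, decision sets, and decision lists, parameterized by the number $k$ of minority leaves, terms, or rules. Their running times are double-exponential in $k$, and they asked whether single-exponential time is possible.

We answer this question for all three models. We reduce the dependence on $k$ to $2^{O(k\log k)}$ for decision trees and to $2^{O(k^2)}$ for decision sets, for local and global explanations, with a probability threshold or with outliers. Under the Exponential Time Hypothesis, the first bound is optimal for local explanations and the second for every explanation type. Decision lists behave differently: their explanation problems are NP-hard already with logarithmically many rules, and the optimal dependence is $2^{2^{\Theta(k)}}$.

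## 1 Introduction

A formal explanation of a machine learning model names feature values that force a classification. *Local abductive* explanations take these values from a given example. *Global abductive* explanations may choose them freely, and *global contrastive* explanations choose them so as to exclude a class. Exact guarantees often require many features. Probabilistic explanations therefore ask for the desired outcome on only a fraction $\gamma$ of the completions (Wäldchen et al. 2021; Izza et al. 2023).

Smallest probabilistic explanations are hard to compute even for decision trees (Arenas et al. 2022), and hard to approximate (Kozachinskiy 2023). This suggests a parameterized analysis. For exact explanations, Ordyniak et al. (2024) carried one out for several models, including decision trees (DTs), decision sets (DSs), and decision lists (DLs).

The closest work to ours is by Ordyniak, Rychlicki, and Szeider, henceforth ORS. Their main theorem states that smallest probabilistic explanations are fixed-parameter tractable in the number $k$ of minority leaves of a DT, terms of a DS, or rules of a DL. They group features into at most $3^k$ types and branch on each type, which costs $2^{2^{\Theta(k)}}$ for all three models. We know of no better bound, and ORS leave single-exponential time as an open problem.

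We show that the three models have three different complexities. For DTs and DSs we remove one level of exponentiation and give matching lower bounds. For DLs we prove that the second level is necessary. We also give a new double-exponential algorithm for DLs. It covers ensembles as well, and it avoids a lemma of ORS that is false as stated (Remark 5.6).

Our main algorithmic tool is an exchange lemma for DSs. It shows that the terms can be processed in an order in which an optimal solution departs from a greedy choice in at most $\log_2 k$ features per term. Our main hardness tool is a DL with $O(d)$ rules in which all inclusion–exclusion contributions of order below $d$ cancel exactly. The exponentially many contributions of order $d$ then encode a graph.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. The notation $O^*$ hides factors polynomial in the input size.

**Examples and Terms.** Let $F$ be a set of $n$ binary features. A *literal* has the form $(f=b)$ with $f\in F$ and $b\in\{0,1\}$. *Terms* and *partial examples* are sets of literals with at most one literal per feature, and $F(t)$ is the set of features of $t$. An *example* assigns all features. Two sets of literals *contradict* each other if they give some feature opposite values.

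We write $\Pr[\,\cdot\mid e]$ for probability over a uniformly random example extending $e$. Thus $\Pr[t\mid e]$ is $0$ if $e$ contradicts the term $t$, and $2^{-|t\setminus e|}$ otherwise. For a set $T$ of terms, $\bigvee T$ is the event that some term of $T$ holds.

**Decision Sets and Lists.** A DS consists of a set $T$ of terms and a default class $b$. It outputs $1-b$ if $\bigvee T$ holds, and $b$ otherwise. A DL is a sequence of rules $(t,c)$, the last with the empty term. It outputs the class of the first rule whose term holds.

**Decision Trees.** A DT is a binary tree whose inner nodes test features and whose leaves carry classes. Each reachable leaf defines a term, consisting of the literals on its path. Taking the leaves of the less frequent class turns a DT into an equivalent DS with *pairwise contradictory* terms.

**Term Models.** A *$k$-term model* is given by at most $k$ terms and a Boolean function of their truth values. DSs and DLs are term models. So are ensembles of DTs, DSs, and DLs, with $k$ the total number of terms of their members.

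## 3 Probabilistic Explanations

We describe each explanation type by a target class $c$ and a set of *permitted* literals.

- For local abductive explanations (LAXP) of an example $x$, the target is $M(x)$ and only the literals of $x$ are permitted.
- For global abductive explanations (GAXP), the target is the given class and all literals are permitted.
- For global contrastive explanations (GCXP), the target is the opposite of the given class and all literals are permitted.

The *precision* of a partial example $e$ is $p(e)=\Pr[M=c\mid e]$, and its *error* is $1-p(e)$. For $X\in\{\mathrm{LAXP},\mathrm{GAXP},\mathrm{GCXP}\}$, the problem $X_P$ asks for a smallest permitted $e$ with $p(e)\ge\gamma$. The outlier version $X_O$ instead requires $(1-p(e))2^{n-|e|}\le\delta$. The rational $\gamma\in[0,1]$ and the integer $\delta\ge0$ are given in binary. We call these *the six problems*.

For a $k$-term model with terms $T$, writing its Boolean function as a multilinear polynomial gives

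$$p(e)=\sum_{S\subseteq T}h_S\Pr\Big[\bigcup S\;\Big|\;e\Big],\qquad h_S\in\mathbb Z,\quad |h_S|\le 2^k, \tag{1}$$

where inconsistent unions are omitted. Up to normalization, this is the *featuristic function* of ORS. It lets us evaluate $p(e)$ in time $O^*(2^{O(k)})$. For a DS with pairwise contradictory terms, polynomial time suffices.

## 4 Parameters and Overview of Results

We use the parameters of ORS. For a DT, $k$ is the smaller of the numbers of 0-leaves and 1-leaves (*mnl_size*). For a DS or DL, it is the number of terms or rules (*terms_elem*). We may assume $k\ge2$. The lower bounds assume the Exponential Time Hypothesis (ETH).

| Model | ORS | Our upper bound (Theorem 5.8) | Impossible under ETH |
|---|---|---|---|
| DT | $2^{2^{O(k)}}$ | $2^{O(k\log k)}$ | $2^{o(k\log k)}$ (Theorem 6.4) |
| DS | $2^{2^{O(k)}}$ | $2^{O(k^2)}$ | $2^{o(k^2)}$ (Theorem 6.5) |
| DL | $2^{2^{O(k)}}$ | $2^{2^{O(k)}}$, also for ensembles | $2^{2^{o(k)}}$ (Theorem 6.6) |

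Every entry applies to all six problems, except that the DT lower bound is for the two local ones. The table omits polynomial factors. ORS state bounds that are linear in $n$, whereas we do not optimize the polynomial.

## 5 Algorithmic Results

Among partial examples of a fixed size, both acceptance conditions are monotone in the precision. Let $s^*$ be the size of a smallest explanation. It therefore suffices to generate permitted *candidates* that include a most precise permitted partial example of size $s^*$. We test all candidates and return a smallest accepted one, if there is any.

Following ORS, we group features into *types*. Two features have the same type if they have the same permitted values and occur in the same terms with the same values. Permuting features within a type preserves precision. There are at most $2\cdot3^k$ pairs of a type and a permitted value.

We begin with the easier target class of a DS.

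**Lemma 5.1.** *For a DS with at most $k$ terms whose default class is the target, the six problems can be solved in time $O^*(2^{O(k^2)})$. If the terms are pairwise contradictory, time $O^*(2^{O(k\log k)})$ suffices.*

*Proof.* We always include one arbitrary candidate of each size. This handles the case that no example has the target class, since then $p\equiv0$.

Otherwise some permitted example contradicts every term. Keeping one contradicting literal per term gives precision 1, so $s^*\le k$. Up to permutations within types, there are at most $(2\cdot3^k+1)^k$ permitted partial examples of size at most $k$. Enumerating them proves the first claim.

For the second claim, let the *profile* of $e$ record $|e|$ and, for each term $t$, either that $e$ contradicts $t$ or the number $|t\cap e|$. There are at most $(k+1)(k+2)^k$ profiles with $|e|\le k$. The profile determines $p(e)=1-\sum_t\Pr[t\mid e]$. It also determines the profile obtained by adding a given literal on an unassigned feature. We can thus process the features one at a time, storing one partial example per reachable profile. □

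For the other class, explanations can be large. We reduce to the following problem, in which conditioning on a set $X$ of features means setting them all to 1.

> **MONOTONE FIXING**
>
> INSTANCE: A set $T$ of at most $k$ terms, a set $U$ of features none of which occurs with value 0 in $T$, and $s\le|U|$.
>
> TASK: Find $X\subseteq U$ with $|X|=s$ that maximizes $\varphi(X)=\Pr[\bigvee T\mid X]$.

**Lemma 5.2.** *For a DS whose default class is not the target, the six problems reduce to at most $2^k(n+1)$ instances of MONOTONE FIXING. Up to renaming feature values, each instance uses a subset of the terms of the DS.*

*Proof.* For every subset $T$ of the terms, let $U$ consist of the features that have a permitted value contradicting no term of $T$. Choose such a value for each feature of $U$ and rename it 1. The choice is unique unless the feature is absent from $T$. Solve the resulting instance for each $s\le|U|$. A solution $X$ gives a candidate of precision at least $\varphi(X)$.

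Let $e$ be any permitted partial example, and let $T$ be the set of terms it does not contradict. Then $F(e)\subseteq U$ and $\varphi(F(e))=p(e)$. So the candidate for $T$ and $s=|e|$ is at least as precise as $e$. □

For pairwise contradictory terms, $\varphi$ is a convex function of $k$ linear forms. Replacing such an objective by a family of linear objectives is a known method (Onn and Rothblum 2004; Melamed and Onn 2014). In our case a small family suffices, because the weights are powers of two.

**Lemma 5.3.** *For pairwise contradictory terms, MONOTONE FIXING can be solved in time $O^*(2^{O(k\log k)})$.*

*Proof.* Let $X$ be optimal and put $u_t=|F(t)\setminus X|$. Give each feature $f\in U$ the score $w(f)=\sum_{t:\,f\in F(t)}2^{-u_t}$. For another $s$-set $X'\subseteq U$, let $\Delta_t=|X'\cap F(t)|-|X\cap F(t)|$. Since $2^\Delta-1\ge\Delta$ for every integer $\Delta$,

$$\varphi(X')-\varphi(X)=\sum_t2^{-u_t}(2^{\Delta_t}-1)\ \ge\ \sum_{f\in X'}w(f)-\sum_{f\in X}w(f).$$

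Hence any $s$ features of highest score form an optimal solution.

Sort the $u_t$, shrink every gap larger than $k$ between consecutive values to $k$, and shift the minimum to 0. This gives $u'\in\{0,\dots,k^2\}^T$. We claim that $u$ and $u'$ order the scores in the same way, including ties.

A difference of two scores has the form $\sum_ta_t2^{-u_t}$ with $a_t\in\{-1,0,1\}$. Cut the sorted exponents into blocks at gaps of at least $k$. If some block has a nonzero sum, take the first such block and let $z$ be its largest exponent. Its sum has absolute value at least $2^{-z}$, while all later blocks contribute at most $k2^{-z-k}<2^{-z}$. So this block determines the sign. The blocks and the signs of their sums are the same for $u$ and $u'$, which proves the claim.

The algorithm tries all $(k^2+1)^k$ vectors $u'$, takes $s$ features of highest score for each, and returns the best set. □

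When terms can hold simultaneously, we process them one at a time. For $R\subseteq T$, partition $U$ into *$R$-classes* according to the terms of $R$ in which a feature occurs. A *quota* $\mu$ assigns to each class $C$ an integer $0\le\mu(C)\le|C|$, with total $s$. A set $X\subseteq U$ *fits* $(R,\mu)$ if $|X\cap C|=\mu(C)$ for all $C$. For such a set and a term $t\notin R$, the *deficit* in $C$ is

$$\begin{aligned}d_C&=\min\{\mu(C),|C\cap F(t)|\}-|X\cap C\cap F(t)|\\&=\min\{|(X\cap C)\setminus F(t)|,\ |(C\cap F(t))\setminus X|\}.\end{aligned}$$

Informally, the deficit measures how far $X$ is from spending its quota greedily on $t$. The exchange lemma says that an optimal set is almost greedy for some remaining term.

**Lemma 5.4.** *Let $X$ be optimal and fit $(R,\mu)$. Then either every set that fits $(R,\mu)$ is optimal, or some $t\in T\setminus R$ satisfies $\sum_Cd_C\le\log_2k$.*

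*Proof.* Write $\varphi(Y)=\Pr[\bigvee R\mid Y]+\psi(Y)$, where $\psi(Y)=\Pr[\bigvee T\wedge\neg\bigvee R\mid Y]$. Permutations within $R$-classes preserve each term of $R$, so the first summand is the same for all fitting sets. Thus $X$ maximizes $\psi$ among them. If $\psi(X)=0$, they are all optimal.

Otherwise, by the union bound, there is $t\in T\setminus R$ such that the event $E=t\wedge\neg\bigvee R$ has $\Pr[E\mid X]\ge\psi(X)/k$. In each class $C$, choose $d_C$ features from $(C\cap F(t))\setminus X$ and $d_C$ features from $(X\cap C)\setminus F(t)$. Let $A$ and $B$ be the respective unions. The set $X'=(X\cup A)\setminus B$ fits $(R,\mu)$, and

$$\psi(X)\ge\psi(X')\ge\Pr[E\mid X']\ge\Pr[E\mid X\cup A]=2^{|A|}\Pr[E\mid X]\ge\frac{2^{|A|}}k\,\psi(X).$$

The third inequality holds because changing a feature of $B$ from 1 to 0 neither affects $t$ nor makes a term of $R$ true. The equality holds because $E$ forces all features of $A$ to be 1. Hence $\sum_Cd_C=|A|\le\log_2k$. □

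There can be exponentially many classes, but only a few of them are ever partly used. This keeps the branching small.

**Lemma 5.5.** *MONOTONE FIXING can be solved in time $O^*(2^{O(k\log^2k)})$.*

*Proof.* Let $\lambda=\lfloor\log_2k\rfloor$. Call a class *open* if $0<\mu(C)<|C|$. Only open classes can have positive deficit.

We build a search tree on pairs $(R,\mu)$, starting from $R=\emptyset$ and $\mu(U)=s$. To form a child, choose $t\in T\setminus R$ and nonnegative deficits on the open classes with sum at most $\lambda$. Add $t$ to $R$. Give $C\cap F(t)$ the quota $\min\{\mu(C),|C\cap F(t)|\}-d_C$, and give the rest of $\mu(C)$ to $C\setminus F(t)$. Discard infeasible quotas. At every node, evaluate one fitting set, and return the best set found.

Fix an optimal $X$. It fits the root. By Lemma 5.4, whenever it fits a node, either the set evaluated there is optimal or $X$ fits a child. Since the depth is at most $k$, the algorithm is correct.

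A class that is not open has no open part after splitting. An open class of deficit zero has at most one open part, because either $C\cap F(t)$ is full or $C\setminus F(t)$ has quota zero. So each step increases the number of open classes by at most $\lambda$, and there are never more than $k\lambda+1$. Each node therefore has at most $k(k\lambda+2)^\lambda=2^{O(\log^2k)}$ children. □

It remains to treat DLs, for which we need an argument independent of ORS.

**Remark 5.6.** Lemma 5.6 of ORS concerns sub-examples of a given example that have a given size and contradict no term. It asserts that every featuristic function has a maximizer among them with at most one partly assigned type. This can fail when coefficients are negative. Take the all-ones example and two disjoint terms, each with four literals of value 1. After fixing $a$ features of one term and $b$ of the other, $(2^{4-a}-1)(2^{4-b}-1)$ completions satisfy neither. This count is a featuristic function, and for $a+b=4$ its unique maximum is at $a=b=2$.

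The next lemma confirms their tractability statement and extends it to ensembles. Ordering exponents and separating small gaps from large ones is a standard device for arithmetic with powers of two (Semenov 1984; Chistikov, Mansutti, and Starchak 2024). We also use that an integer linear program with $q$ variables can be optimized in time $O^*(q^{O(q)})$ (Kannan 1987).

**Lemma 5.7.** *For a $k$-term model and a size $s$, a most precise permitted partial example of size $s$ can be found in time $O^*(2^{2^{O(k)}})$.*

*Proof.* For each type $\tau$ and permitted value $b$, let $y_{\tau,b}\ge0$ count the features of type $\tau$ assigned $b$. Impose $\sum_by_{\tau,b}\le|\tau|$ and $\sum_{\tau,b}y_{\tau,b}=s$. Branch on which variables are zero and which are positive. This determines the contradicted terms, so (1) becomes

$$p=\sum_{i=1}^mh_i2^{-u_i(y)},\qquad m\le2^k,\quad\sum_i|h_i|\le4^k,$$

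with integer affine functions $u_i$.

Let $\Delta=2k+3$. Branch on the order of the $u_i$. For each consecutive gap, branch on its exact value below $\Delta$ or on its being at least $\Delta$. All these conditions are linear. The large gaps cut the exponents into blocks. Block $j$ contributes $\alpha_j2^{-w_j(y)}$, where $w_j$ is its largest exponent and the integer $\alpha_j$ is fixed by the branch. Ignore blocks with $\alpha_j=0$. Lexicographically minimize the remaining values $\operatorname{sgn}(\alpha_j)w_j(y)$, starting with the block of smallest exponents. This takes at most $m$ integer programs.

To see that the result maximizes $p$ within the branch, suppose that $y$ is lexicographically better than $y'$ and that they first differ at block $j$. Put $w=\min\{w_j(y),w_j(y')\}$. Earlier blocks contribute equally, and block $j$ favors $y$ by at least $2^{-w-1}$. Later blocks contribute at most $4^k2^{-w-\Delta}=2^{-w-3}$ in absolute value to either solution. So $y$ is more precise. Lexicographically tied solutions have equal precision.

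There are $2^{2^{O(k)}}$ branches, and each program has at most $2\cdot3^k$ variables. □

We can now state our main algorithmic result.

**Theorem 5.8.** *The six problems can be solved deterministically in time*

1. *$O^*(2^{O(k\log k)})$ for DTs,*
2. *$O^*(2^{O(k^2)})$ for DSs, and*
3. *$O^*(2^{2^{O(k)}})$ for DLs and all other $k$-term models.*

*Proof.* For a DT, pass to the DS of its minority leaves and apply Lemmas 5.1–5.3. For a DS, apply Lemmas 5.1, 5.2, and 5.5. For the last claim, apply Lemma 5.7 to every size. □

## 6 Hardness Results

We start from CNF formulas with at most three literals per clause and at most three occurrences per variable. Under ETH, their satisfiability cannot be decided in time $2^{o(N)}$, where $N$ counts variables and clauses. This follows from sparsification (Impagliazzo, Paturi, and Zane 2001) and the reduction of Tovey (1984).

In every reduction, the target is the class of the all-ones example. The following observation lets us treat the six problems together.

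**Observation 6.1.** *Suppose that a reduction produces $M$, $\gamma$, and $s$ such that:*

- *for a yes-instance, some partial example of size $s$ with all values 1 has precision at least $\gamma$;*
- *for a no-instance, no partial example of size at most $s$ has precision at least $\gamma$.*

*Then it gives a reduction to each of the six problems. For the local problems, the second condition is needed only for partial examples with all values 1.*

*Proof.* This is immediate for thresholds. For outliers, take $\delta=\lfloor(1-\gamma)2^{n-s}\rfloor$. The outlier condition implies $p(e)\ge\gamma$ when $|e|\le s$, and is equivalent to it when $|e|=s$. □

The bounds for DTs and DSs share an intermediate problem. Let $G$ be a vector space over $\mathbb F_2$ with $r\ge4$ elements, and let $G^*=G\setminus\{0\}$.

> **LIST TOURNAMENT**
>
> INSTANCE: A nonempty list $L_a\subseteq\{0,1\}^{G^*}$ for each $a\in G$.
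>
> QUESTION: Are there $v^a\in L_a$ with $v^a_\sigma+v^{a+\sigma}_\sigma=1$ for all $a\in G$ and $\sigma\in G^*$?

We read $v^a_\sigma=1$ as orienting the pair $\{a,a+\sigma\}$ away from $a$. The next proof uses vertex grouping in the spirit of Cygan et al. (2017).

**Lemma 6.2.** *Under ETH, LIST TOURNAMENT has no $2^{o(r^2)}$-time algorithm.*

*Proof.* The incidence graph of the formula has $N$ vertices and maximum degree three. Let $B=\lceil\sqrt N\rceil$, and let $r$ be the least power of two above $10B+9$. We distribute the vertices over boxes indexed by $G$, with at most $B$ per box, so that no edge lies inside a box and at most one edge joins any two boxes.

Place the vertices greedily. For a new vertex, avoid the at most $B$ full boxes and the at most 9 boxes holding a vertex within distance two. Also avoid the at most $9B$ boxes already joined to the box of one of its neighbors. Some box remains. The placed neighbors lie in distinct boxes, so all requirements are preserved.

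Each incidence edge now has its own pair of boxes. Let it carry *true* if that pair is oriented from the variable's box to the clause's box, and *false* otherwise. Let $L_a$ contain the vectors under which each variable in box $a$ has equal values on its edges, and each clause in box $a$ is satisfied by the values on its edges. If a list is empty, reject. The lists can be built in time $2^{O(r)}$, and they admit a solution exactly when the formula is satisfiable. Finally, $r^2=O(N)$. □

We express the tournament condition by counting constraints. A *test* is a pair $(\sigma,W)$, where $\sigma\in G^*$ and $W$ is a union of pairs $\{a,a+\sigma\}$. A choice $(v^a)_{a\in G}$ *passes* it if $\sum_{a\in W}v^a_\sigma=|W|/2$. Every solution passes every test. For $j\in G$, let $j^\perp=\{a:\langle a,j\rangle=0\}$.

**Lemma 6.3.** *A choice of vectors $v^a\in L_a$ is a solution if it passes all tests in either of the following families:*

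1. *a family of $O(r^2/\log r)$ tests computable in time polynomial in $r$;*
2. *the tests $(\sigma,j^\perp)$ with $\sigma\in G^*$, $j\in G$, and $\langle\sigma,j\rangle=0$.*

*Proof.* (1) One can construct in polynomial time $O(m/\log m)$ subsets of $[m]$ such that every $x\in\{0,1\}^m$ is determined by its sums over these subsets. This is due to Lindström (1965); see Theorem 5 of Knop, Pilipczuk, and Wrochna (2019), who use such families for ETH lower bounds.

For each $\sigma$, number the pairs $\{a_i,a_i+\sigma\}$ by $i\in[r/2]$. For each of the subsets, create the test on the union of its pairs. Passing these tests says that $(v^{a_i}_\sigma)_i$ and $(1-v^{a_i+\sigma}_\sigma)_i$ have the same sums, so the two vectors are equal.

(2) Fix $\sigma$ and let $g(a)=v^a_\sigma+v^{a+\sigma}_\sigma-1$. Its Fourier coefficients are

$$\hat g(j)=\sum_a(-1)^{\langle a,j\rangle}g(a)=2\sum_{a\in j^\perp}g(a)-\sum_{a\in G}g(a).$$

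If $\langle\sigma,j\rangle=1$, then $\hat g(j)=0$ because $g(a+\sigma)=g(a)$, as in Simon's algorithm (Simon 1997). Otherwise the tests for $j$ and for $0$ give $\hat g(j)=0$. Hence $g=0$. □

In the next two reductions, *guard* terms force an explanation to select one vector per list. The remaining terms have much smaller probability and evaluate the tests.

**Theorem 6.4.** *Under ETH, neither local problem for DTs can be solved in time $O^*(2^{o(k\log k)})$.*

*Proof.* Introduce a *choice feature* $f_{a,v}$ for each $a\in G$ and $v\in L_a$, and let $n_0$ be their number. For each test $(\sigma,W)$ of Lemma 6.3(1), form two sets. The first is $\{f_{a,v}:a\in W,\ v_\sigma=1\}$ and has demand $|W|/2$. The second is its complement among the choice features and has demand $r-|W|/2$. Number all these sets and demands $(Z_i,b_i)$, $i\in[m]$, and put $\Lambda=n_0+r+2m$.

The tree has a spine that tests features $y_a$ for $a\in G$ and then $z_1,\dots,z_m$. It continues along 1-edges and ends in a 0-leaf. The 0-edge of each spine node leads to a path that checks a term, with one 1-leaf reached exactly when the term holds.

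- Below $y_a$, the term is $\{f_{a,v}=0:v\in L_a\}$. We call the full root-to-leaf term a guard.
- Below $z_i$, the term requires value 1 on $Z_i$ and on enough fresh features to give the root-to-leaf term $\Lambda+b_i$ literals.

The all-ones example has class 0. Put $s=r$ and $\gamma=1-m2^{-\Lambda}$.

Suppose that $e$ has all values 1, size at most $r$, and precision at least $\gamma$. A guard that is not contradicted has probability at least $2^{-n_0-r}>m2^{-\Lambda}$. So for each $a$, $e$ assigns $y_a$ or some $f_{a,v}$. By the size bound, it assigns exactly one such feature for each $a$ and nothing else.

If a partial example of this form assigns $j$ spine features, its error is

$$2^{-\Lambda}\sum_{i=1}^m2^{\,j+|Z_i\cap F(e)|-b_i}.$$

The two exponents belonging to a test sum to $j\ge0$. Their powers therefore sum to at least 2, with equality exactly when both exponents vanish. Thus the precision is at least $\gamma$ exactly when $j=0$ and the selected vectors pass all tests.

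The tree has size $2^{O(r)}$, and $k\le r+m=O(r^2/\log r)$. Observation 6.1 and Lemmas 6.2 and 6.3 complete the proof. □

A DS can evaluate $\Theta(r^2)$ tests with only $O(r)$ terms by using their intersections. Pairwise intersections enter the error with a negative sign, so they reward agreement; we use them to make copies of a vector. Triple intersections have a positive sign, so they reward balance; we use them for the tests.

**Theorem 6.5.** *Under ETH, none of the six problems for DSs can be solved in time $O^*(2^{o(k^2)})$.*

*Proof.* **Construction.** A *slot* is a triple $\pi=(a,\alpha_1,\alpha_2)\in G\times\{0,1\}^2$, written $a\alpha_1\alpha_2$. Introduce a choice feature $f_{\pi,v}$ for every slot and *every* $v\in\{0,1\}^{G^*}$. There are $n_0=4r2^{r-1}$ of them. The DS has default class 0 and the following terms.

- Each slot $\pi=a\alpha_1\alpha_2$ has a *guard* $\{f_{\pi,v}=0:v\in L_a\}$.
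- For $i\in\{1,2\}$, $\sigma\in G^*$, and $b\in\{0,1\}$, the *column* $K(i,\sigma,b)$ contains $f_{\pi,v}=1$ whenever $v_\sigma\oplus\alpha_i=b$.
- A *row* is specified by a set of slots, its *scope*. It contains $f_{\pi,v}=1$ for all $v$ and all $\pi$ outside the scope.

The table lists the rows and declares certain pairs of terms *compatible*.

| Row | Scope | Compatible with |
|---|---|---|
| link, for each $a$ | $\{a00,a01\}$ | all $K(1,\sigma,b)$ |
| link, for each $a$ | $\{a01,a11\}$ | all $K(2,\sigma,b)$ |
| link, for each $a$ | $\{a11,a10\}$ | all $K(1,\sigma,b)$ |
| $\rho_j$, for each $j\in G$ | $\{a00,a10:a\in j^\perp\}$ | $\rho_*$, and $K(1,\sigma,b)$ if $\langle\sigma,j\rangle=0$ |
| $\rho_*$ | $\{a00,a11:a\in G\}$ | all $\rho_j$ and all $K(1,\sigma,b)$ |

There are $k=12r-3$ terms. For every other pair of terms among the rows and columns, add a fresh feature to both, with opposite values.

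Give columns and links weight 1, and the other rows weight 2. Put $\Lambda=n_0+k+4$ and $\varepsilon=2^{-\Lambda}$. Pad each term of weight $h$ with fresh literals of value 0 until it has $h\Lambda$ literals outside the choice features. Every term now contains a literal of value 0, so the all-ones example has class 0. Put $s=4r$.

**The error of a selection.** A *selection* sets one feature $f_{\pi,v^\pi}$ with $v^\pi\in L_a$ to 1 in each slot $\pi=a\alpha_1\alpha_2$, and assigns nothing else. Since the guards have disjoint features, the selections are exactly the partial examples of size at most $s$ that contradict all guards. Every other partial example of size at most $s$ has error at least $2^{-n_0}$.

A set $S$ of rows and columns has a consistent union exactly when it is a *clique*, meaning that its members are pairwise compatible. Members of a clique share only choice features. By inclusion–exclusion, the error of a selection is

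$$\sum_{\text{cliques }S\ne\emptyset}(-1)^{|S|+1}\varepsilon^{\operatorname{wt}(S)}2^{-u(S)}=\sum_{h=1}^5E_h\varepsilon^h.$$

Here $\operatorname{wt}(S)$ is the total weight, $u(S)$ counts the unassigned choice features in $\bigcup S$, and $E_h$ collects the cliques of weight $h$.

Cliques without a column contribute the same amount for all selections. The others come in pairs $R\cup\{K(i,\sigma,b)\}$, $b\in\{0,1\}$, with $R$ a set of rows. Let $W$ be the intersection of the scopes in $R$, or the set of all slots if $R=\emptyset$. Let $z_b$ count the slots $\pi\in W$ with $v^\pi_\sigma\oplus\alpha_i=b$. Then $z_0+z_1=|W|$ and

$$u\big(R\cup\{K(i,\sigma,b)\}\big)=(4r-|W|)(2^{r-1}-1)+|W|2^{r-2}-z_b.$$

So the pair contributes a fixed positive multiple of $(-1)^{|R|}(2^{z_0}+2^{z_1})$. There are four cases.

- *Weight 1: $R=\emptyset$.* The contribution is smallest when $z_0=z_1$.
- *Weight 2: $R$ is a link.* The contribution is smallest exactly when $\{z_0,z_1\}=\{0,2\}$. The two slots have the same $\alpha_i$, so this means that their vectors agree at $\sigma$.
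- *Weight 3: $R=\{\rho_j\}$ or $\{\rho_*\}$.* Here $W$ consists of pairs of slots with the same $a$ and opposite $\alpha_1$. If the four slots of each $a$ select the same vector, then $z_0=z_1$.
- *Weight 5: $R=\{\rho_j,\rho_*\}$.* Here $W=\{a00:a\in j^\perp\}$. The contribution is smallest exactly when $z_0=z_1$, that is, when $(v^{a00})_a$ passes the test $(\sigma,j^\perp)$.

**The threshold.** Define $E_h^*$ by substituting $(z_0,z_1)=(2,0)$ for links and $z_0=z_1=|W|/2$ in all other cases. Put $\theta=\sum_hE_h^*\varepsilon^h$ and $\gamma=1-\theta$.

All $E_h$ and $E_h^*$ are multiples of $2^{-n_0}$ of absolute value at most $2^k$. Since $4\cdot2^{k+1}\varepsilon<2^{-n_0}$, the comparison between the error and $\theta$ is decided by the least $h$ with $E_h\ne E_h^*$. The same bounds and $E_1^*>0$ give $0<\theta\le5\cdot2^k\varepsilon<2^{-n_0}$. Thus, within size $s$, only selections can have error at most $\theta$.

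Given a solution, select $v^a$ in all four slots of $a$. Each $\alpha_i$ takes both values twice among these slots, so $z_0=z_1$ at weight 1. The other three cases also attain the substituted values. The error is exactly $\theta$.

Conversely, let a selection have error at most $\theta$. We always have $E_1\ge E_1^*$ and $E_2\ge E_2^*$, so both are equalities. The links then force the four slots of each $a$ to select the same vector, which gives $E_3=E_3^*$. The coefficient $E_4$ is constant. Hence $E_5\le E_5^*$, and so all tests of Lemma 6.3(2) are passed.

The DS and its threshold are computable in time $2^{O(r)}$, and $k=O(r)$. Observation 6.1 and Lemma 6.2 complete the proof. □

A DL can use both classes in its rules, which allows exact cancellation. We isolate one order of an inclusion–exclusion sum by interpolation, as in Ben-Or's construction of elementary symmetric polynomials (see Nisan and Wigderson 1997). The difficulty is to realize the interpolation coefficients with linearly many rules. For $d\ge1$, put

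$$Q(X)=\prod_{i=0}^{d-1}(1-2^{-i}X),\qquad\beta_j=\prod_{i=j+1}^d(1-2^{-i})\prod_{i=d-j+1}^d(1-2^{-i}).$$

The ratio $\beta_j/\beta_0$ is the Gaussian binomial coefficient at $q=1/2$. The finite $q$-binomial theorem (Andrews 1976) therefore states that

$$\sum_{j=0}^d(-1)^j2^{-\binom j2}\beta_jX^j=\beta_0\,Q(X). \tag{2}$$

Each factor of $\beta_j$ is the probability that a single term fails, and all the $\beta_j$ can share the same $2d$ terms.

**Theorem 6.6.** *The six problems are NP-hard for DLs with $O(\log n)$ rules. Under ETH, none of them can be solved for DLs in time $O^*(2^{2^{o(k)}})$.*

*Proof.* Given a formula with $m$ clauses, create one vertex per literal occurrence. Join two occurrences if they lie in the same clause or are complementary. The resulting graph $(V,E)$ has maximum degree at most four, and it has an independent set of size $m$ exactly when the formula is satisfiable. Let $\nu=|V|\ge2$ and $d=\lceil\log_2\nu\rceil$.

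Greedily find a proper edge coloring with colors $\kappa\in\{0,1\}^3$. Each color partitions $V$ into its edges and the remaining single vertices. Give the parts of each partition distinct $d$-subsets of $[2d]$, which is possible since $\binom{2d}d\ge\nu$. Let $S_\kappa(v)$ be the subset given to the part containing $v$.

**The inner list.** We use features $x_v$ for $v\in V$, features $z_{i,\ell}$ for $i\in[2d]$ and $\ell\in[d]$, features $y_0,\dots,y_d$, three color features, and a feature $w$. The *neutral* terms are the following.

- For each $\kappa$ and $i\in[2d]$, the term $t_{\kappa,i}$ requires that the color features spell $\kappa$, that $z_{i,1}=\dots=z_{i,d}=1$, and that $x_v=1$ whenever $i\notin S_\kappa(v)$.
- For each $i\in[d]$, the terms $A_i$ and $B_i$ each require value 1 on $i$ fresh features.

For $0\le j\le d$, the term $C_j$ requires:

- $y_j=1$, and $y_{j'}=0$ for all $j'\ne j$;
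- $z_{i,\ell}=1$ for all $i\in[2d]$ and $\ell\le j$;
- value 0 on one feature of each of $A_1,\dots,A_j$ and $B_1,\dots,B_{d-j}$.

Pad $C_j$ with fresh literals to size $\Lambda+\binom j2$, where $\Lambda=2d^2+2d+1$.

The list $L'$ starts with the two rules $(t\cup\{w=1\},1),(t,0)$ for each neutral term $t$. Next come the rules $(C_j,\,j\bmod2)$. It ends with $(\{w=1\},1),(\emptyset,0)$.

**Its precision.** For $Y\subseteq V$, let $e_Y=\{x_v=1:v\notin Y\}$. Fix $Y$ with $|Y|=m$, and let $D$ be the event that no neutral term holds. The terms $C_j$ are pairwise contradictory, and $L'$ outputs $w$ outside the events $C_j\wedge D$. Hence

$$\Pr[L'=1\mid e_Y]=\frac12-\frac12\sum_{j=0}^d(-1)^j\Pr[C_j\wedge D\mid e_Y].$$

Given $C_j$, all terms $A_i$ and $B_i$ fail with probability $\beta_j$, independently of the terms $t_{\kappa,i}$. Condition further on the color and apply inclusion–exclusion to the $t_{\kappa,i}$. With $u(\kappa,S)=|\{v\in Y:S\not\subseteq S_\kappa(v)\}|$, this gives

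$$\Pr[C_j\wedge D\mid e_Y]=2^{-\Lambda-\binom j2}\,\beta_j\cdot\frac18\sum_\kappa\sum_{S\subseteq[2d]}(-1)^{|S|}2^{-(d-j)|S|-u(\kappa,S)}.$$

Applying (2) with $X=2^{|S|}$, we obtain

$$\Pr[L'=1\mid e_Y]=\frac12-2^{-\Lambda-4}\beta_0\sum_\kappa\sum_{S\subseteq[2d]}(-1)^{|S|}Q(2^{|S|})\,2^{-d|S|-u(\kappa,S)}.$$

If $|S|<d$, then $Q(2^{|S|})=0$. If $|S|>d$, then $u(\kappa,S)=m$, so the summand does not depend on $Y$.

For $|S|=d$, we have $(-1)^dQ(2^d)>0$. Moreover, $m-u(\kappa,S)$ counts the vertices $v\in Y$ with $S_\kappa(v)=S$. This count $\xi$ is at most 2, and $\xi=2$ exactly when $S$ labels an edge of color $\kappa$ inside $Y$. For such $\xi$ we have $2^\xi=1+\xi+\binom\xi2$, so

$$\sum_\kappa\sum_{|S|=d}2^{-u(\kappa,S)}=2^{-m}\left(8\binom{2d}d+8m+|E(Y)|\right),$$

where $E(Y)$ is the set of edges inside $Y$. Thus $\Pr[L'=1\mid e_Y]$ is a strictly decreasing affine function of $|E(Y)|$.

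**The outer list.** Let $t_0=\{x_v=1:v\in V\}$, and let $g$ be a term on $\nu+2$ fresh features. The list $L$ consists of $(t_0,1)$, then the rules of $L'$ with $g$ added to every term, and finally $(\emptyset,0)$. It has $37d+5$ rules, and the all-ones example has class 1. Put $s=\nu-m$. For $|Y|=m$,

$$p(e_Y)=2^{-m}+2^{-\nu-2}\big(\Pr[L'=1\mid e_Y]-2^{-m}\Pr[L'=1\mid e_\emptyset]\big)=\gamma-\eta\,|E(Y)|,$$

where $\gamma$ and $\eta>0$ do not depend on $Y$. Both are computable in polynomial time, using the formulas above and (1), since $d=O(\log\nu)$. If $\gamma>1$, there is no independent set of size $m$, and we output a fixed no-instance. Otherwise we use $\gamma$ as the threshold. Note that $\gamma\ge p(e_Y)\ge2^{-m}$.

Any partial example $e$ of size at most $s$ that is not such an $e_Y$ sets fewer than $s$ vertex features to 1. Therefore

$$p(e)\le\Pr[t_0\mid e]+\Pr[g\mid e]\le2^{-m-1}+2^{-m-2}<\gamma.$$

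So the explanations of size at most $s$ are exactly the $e_Y$ with $Y$ an independent set of size $m$, and Observation 6.1 applies.

The reduction takes polynomial time and has $k=O(\log\nu)$, where $\nu\le n$ and $\nu=O(N)$. An $O^*(2^{2^{o(k)}})$-time algorithm would therefore decide the formula in time $2^{o(N)}$. □

## 7 Conclusion

Smallest probabilistic explanations can be found in time $O^*(2^{\mathrm{poly}(k)})$ for DTs and DSs, but under ETH not for DLs. The optimal dependences are $2^{\Theta(k\log k)}$ for local explanations of DTs, $2^{\Theta(k^2)}$ for DSs, and $2^{2^{\Theta(k)}}$ for DLs. In particular, under ETH none of the three models admits an $O^*(2^{O(k)})$-time algorithm for local explanations.

Two questions remain. Our DT lower bound does not cover global explanations, which may admit a faster algorithm. Our reductions also use thresholds that are part of the input, and it would be interesting to know the optimal bounds for a fixed threshold such as $\gamma=0.95$.

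## References

Andrews, G. E. 1976. *The Theory of Partitions*. Addison-Wesley.

Arenas, M.; Barceló, P.; Romero, M.; and Subercaseaux, B. 2022. On Computing Probabilistic Explanations for Decision Trees. *NeurIPS 2022*.

Chistikov, D.; Mansutti, A.; and Starchak, M. R. 2024. Integer Linear-Exponential Programming in NP by Quantifier Elimination. arXiv:2407.07083.

Cygan, M.; Fomin, F. V.; Golovnev, A.; Kulikov, A. S.; Mihajlin, I.; Pachocki, J.; and Socała, A. 2017. Tight Lower Bounds on Graph Embedding Problems. *J. ACM*, 64(3).

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which Problems Have Strongly Exponential Complexity? *J. Comput. Syst. Sci.*, 63(4).

Izza, Y.; Huang, X.; Ignatiev, A.; Narodytska, N.; Cooper, M. C.; and Marques-Silva, J. 2023. On Computing Probabilistic Abductive Explanations. *Int. J. Approx. Reason.*, 159.

Kannan, R. 1987. Minkowski's Convex Body Theorem and Integer Programming. *Math. Oper. Res.*, 12(3).

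Knop, D.; Pilipczuk, M.; and Wrochna, M. 2019. Tight Complexity Lower Bounds for Integer Linear Programming with Few Constraints. *STACS 2019*. arXiv:1811.01296.

Kozachinskiy, A. 2023. Inapproximability of Sufficient Reasons for Decision Trees. arXiv:2304.02781.

Lindström, B. 1965. On a Combinatorial Problem in Number Theory. *Canad. Math. Bull.*, 8.

Melamed, M.; and Onn, S. 2014. Convex Integer Optimization by Constantly Many Linear Counterparts. *Linear Algebra Appl.*, 447.

Nisan, N.; and Wigderson, A. 1997. Lower Bounds on Arithmetic Circuits via Partial Derivatives. *Comput. Complexity*, 6.

Onn, S.; and Rothblum, U. G. 2004. Convex Combinatorial Optimization. *Discrete Comput. Geom.*, 32.

Ordyniak, S.; Paesani, G.; Rychlicki, M.; and Szeider, S. 2024. Explaining Decisions in ML Models: A Parameterized Complexity Analysis. arXiv:2407.15780.

Ordyniak, S.; Rychlicki, M.; and Szeider, S. (ORS). Computing Probabilistic Explanations for ML Models: Fixed-Parameter Algorithms.

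Semenov, A. L. 1984. Logical Theories of One-Place Functions on the Set of Natural Numbers. *Math. USSR Izv.*, 22(3).

Simon, D. R. 1997. On the Power of Quantum Computation. *SIAM J. Comput.*, 26(5).

Tovey, C. A. 1984. A Simplified NP-Complete Satisfiability Problem. *Discrete Appl. Math.*, 8(1).

Wäldchen, S.; Macdonald, J.; Hauch, S.; and Kutyniok, G. 2021. The Computational Complexity of Understanding Binary Classifier Decisions. *J. Artif. Intell. Res.*, 70.
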